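# Reconstructing Many Haplotypes from Short SNP Fragments with Semi-Random Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fu, Schweller, Yang, Zhao and Zhu reconstruct two haplotypes from an $n\times m$ matrix of SNP fragments. Each entry is, independently, wrong with an unknown probability at most $\alpha_1$ and missing with an unknown probability at most $\alpha_2$. Their guarantees need $\alpha_1<\beta/2$, where $\beta$ is the dissimilarity rate.

We solve the problem for any number of pairwise $\beta$-dissimilar haplotypes and for all constant rates with $\beta>0$ and $2\alpha_1+\alpha_2<1$. The last condition is necessary. Suppose that every haplotype has at least $s$ fragments. A large enough constant $s$ and a length $m\ge C\log n$ suffice to group all fragments correctly with high probability, in expected time $O(nm+n(n/s)\log^2 n)$. The haplotypes are then recovered at the coverage needed when the origin of every fragment is known.

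For binary haplotypes we also give a semidefinite program that remains exact when an adversary repairs entries after seeing the matrix. With $\theta=(1-2\alpha_1-\alpha_2)^2/(1-\alpha_2)$, it needs $s\gtrsim(\beta\theta)^{-1}$ and $m\gtrsim(\beta\theta)^{-2}$, up to logarithmic factors. For noisy fragments and rare haplotypes, low-degree polynomial tests need this length as well.

## 1. Introduction

A haplotype lists the values of the Single Nucleotide Polymorphisms (SNPs) on one copy of a chromosome. A diploid individual has two haplotypes. A polyploid plant, a pooled sample or a viral population has many, often more than there are SNP sites in a fragment. Sequencing returns fragments with errors and holes, and does not tell us which haplotype produced which fragment.

Chen et al. [5] proposed a probabilistic model for this situation and gave linear time algorithms for two haplotypes. Their model only bounds the error probabilities from above, so each entry may have its own unknown error rate. In learning theory this is called Massart noise [21]. It allows errors that depend on the site, on the instrument, or on both. The algorithms of [5] compare distances between fragments, and all their guarantees require $\alpha_1<\beta/2$. Some restriction of this kind is inherent in the use of distances, since fragments can resemble each other because they share an error profile (Section 2).

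We remove the restriction, and we do so for any number $k$ of haplotypes. In what follows each haplotype has at least $s$ fragments.

* **Correcting fragments (Theorem 6).** Let the errors be independent and let the haplotypes be arbitrary. With fragments of logarithmic length, we can correct every fragment whose source is close to the sources of sufficiently many other fragments. For fixed accuracy and error rates, a constant number is enough.
* **Exact reconstruction (Theorem 8).** Let the errors be independent, and fix $\beta>0$ and rates with $2\alpha_1+\alpha_2<1$. For pairwise $\beta$-dissimilar haplotypes we group all fragments exactly once $m\ge C\log n$ and $s\ge C$. Voting then finds the haplotypes when $s\ge C\log(km)$. So $k$ may be exponential in $m$, and the abundances may be arbitrarily unequal. The expected time is $O(nm+n(n/s)\log^2n)$.
* **An adaptive adversary (Theorems 9 and 10).** For dissimilar binary haplotypes, polylogarithmic length and logarithmic coverage, a semidefinite program is exact even if an adversary chooses which errors and holes to repair. It does not need to know $k$. If $k$ is known and the abundances are comparable, a variant solves the minimum error correction problem exactly.

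Section 7 shows in which respects these bounds are best possible.

The information-theoretic studies [16, 25] treat two complementary haplotypes with a common error rate. Minimum error correction is NP-hard [7], and the approximation schemes in [11, 22] are for a fixed number of haplotypes. Algorithms for separated mixtures [14, 17, 20], including the semi-random one in [1], need the distance between cluster means to exceed the standard deviation of a cluster in every direction. Here that deviation can be the larger of the two. Semidefinite programs are known to resist monotone adversaries in graph partitioning [9, 24], but a relaxation that uses only the rank of the source matrix says nothing once $k\ge m$. Finally, in the spirit of [19], one can list the votes of all small sets of fragments. The exponent of that running time grows without bound as $\beta\to0$ or $2\alpha_1+\alpha_2\to1$. To our knowledge, no earlier algorithm for this model is polynomial in all parameters when the fragments are much shorter than $k$.

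Our first two algorithms use the Frank–Wolfe method [10] in the manner of agnostic boosting [15]. Boosting several related tasks together also appears in [2]. The new step is to fit each fragment with the final gradients of the earlier fragments. A counting argument like the Johnson bound then shows that few fragments of any haplotype are fitted badly.

Our third algorithm builds on the $k$-means relaxation of Peng and Wei [23] and on its extension to other losses by Cheng, Zhang and Schuurmans [6]. We split the noise as in analyses of relaxed $k$-means such as [12]. We add a convex form of the entropy of a partition, and a proof of exactness that the adversary cannot affect.

## 2. The Probabilistic Models

Let $\Sigma$ be an alphabet of $q\ge2$ letters, and let $-$ denote a hole. The input is an $n\times m$ matrix $M$ over $\Sigma\cup\{-\}$, with $n,m\ge2$. Its $i$-th row $M[i]$ is a fragment with an unknown *source* $X_i\in\Sigma^m$.

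For $G,H\in\Sigma^m$, let $\mathit{dist}(G,H)$ be their Hamming distance. For a fragment $S$, let $\mathit{agree}(S,G)$ be the number of sites $j$ with $S[j]=G[j]$. Clearly
$$|\mathit{agree}(S,G)-\mathit{agree}(S,H)|\le \mathit{dist}(G,H).\tag{1}$$
For a set $\Gamma$ of rows, $\mathit{vote}(\Gamma)$ is the sequence formed by a most frequent letter at each site, with holes ignored.

The distinct sources $G_1,\dots,G_k$ are the *haplotypes*. The *class* $\Gamma_a$ is the set of rows with source $G_a$, and $n_a=|\Gamma_a|$. We speak of a *$(\beta,s)$-instance* if $\mathit{dist}(G_a,G_b)\ge\beta m$ for all $a\ne b$ and $n_a\ge s$ for all $a$. Here $0<\beta\le1$.

**The Independent Model.** The entries of $M$ are independent. For some *margin* $\gamma\in(0,1]$,
$$\Pr(M[i,j]=X_i[j])\ \ge\ \Pr(M[i,j]=b)+\gamma\qquad\text{for all } i,j \text{ and all letters } b\neq X_i[j].$$
The model of [5] is the case $q=2$ in which each entry is wrong with probability at most $\alpha_1$ and is a hole with probability at most $\alpha_2$. It has margin $\gamma=1-2\alpha_1-\alpha_2$.

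**The Adversarial Model.** Write the letters as $\pm1$ and a hole as $0$, and let $X$ be the matrix of sources. First a matrix $Y^0$ is drawn with independent entries, where $Y^0_{ij}X_{ij}$ equals $-1$, $0$, $1$ with probabilities $\alpha_1$, $\alpha_2$, $1-\alpha_1-\alpha_2$. An adversary then sees $X$ and $Y^0$, and gives us any $Y\in\{-1,0,1\}^{n\times m}$ with $Y_{ij}X_{ij}\ge Y^0_{ij}X_{ij}$ for all $i,j$.

This is a monotone adversary in the sense of [9]. The model of [5] is again a special case, because there each $Y_{ij}X_{ij}$ stochastically dominates $Y^0_{ij}X_{ij}$.

An example shows why distances do not suffice. Divide the sites into blocks of lengths $m/5$, $2m/5$ and $2m/5$. Two haplotypes, labelled $a=\pm1$, differ exactly on the first block, where the error rate is $1/4$. There are two instruments, labelled $b=\pm1$. One has error rate $1/4$ on the second block and $0$ on the third, and the other has these rates reversed. There are no holes. Two fragments of types $(a,b)$ and $(a',b')$ have expected inner product
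$$(9+aa'+bb')\,m/20 .$$
Thus already for $\beta=0.2$ and $\alpha_1=1/4$, the expected distances cannot tell the haplotype from the instrument.

In the running times of Sections 3 to 5, $q$ is a constant and arithmetic operations have unit cost.

## 3. Technical Lemmas

We use the following known bounds.

**Lemma 1.** ([4, 13]) *(a) Consider a sum of $N$ independent random variables, each confined to an interval of length $\ell$. It exceeds its mean by $t$ or more with probability at most $e^{-2t^2/(N\ell^2)}$, and the same holds for the lower tail. (b) A binomial or hypergeometric variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.*

**Lemma 2.** *There is an absolute constant $c$ such that the following hold for every $\ell>0$ and for independent random variables with mean zero and absolute value at most $4$.*

*(a)* (Bernstein's inequality [4]) *If their variances sum to at most $\sigma^2$, then their sum has absolute value at most $c(\sigma\sqrt\ell+\ell)$, except with probability $2e^{-\ell}$.*

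*(b)* ([3, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation) *If they form an $a\times b$ matrix and each has variance at most $\sigma^2$, then the operator norm is at most $c(\sigma\sqrt{a+b}+\sqrt\ell)$, except with probability $(a+b)e^{-\ell}$.*

The rest of this section is deterministic. Fix $0<\epsilon\le1$. We *encode* a letter as the corresponding unit vector of $\mathbb R^\Sigma$, and a hole as the zero vector. A sequence of length $m$ becomes a vector with $m$ blocks in $\mathbb R^\Sigma$. The inner product of the encodings of a fragment $S$ and of $G\in\Sigma^m$ is $\mathit{agree}(S,G)$.

For $z\in\mathbb R^\Sigma$, let $\pi(z)$ be the nearest probability vector in Euclidean distance, and let $r(z)=\|z-\pi(z)\|$. Define
$$h(z)=\begin{cases} r(z)^2/(2\epsilon)&\text{if } r(z)\le\epsilon,\\ r(z)-\epsilon/2&\text{otherwise.}\end{cases}$$

**Lemma 3.** *The function $h$ is convex, is at most $r$, and vanishes on probability vectors. Its gradient has norm at most $1$ and is $(1/\epsilon)$-Lipschitz. Whenever $\|a\|\le1$,*
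$$\langle a,z\rangle-h(z)\le\langle a,\pi(z)\rangle+\epsilon/2.\tag{2}$$

**Proof:** We have $h(z)=\min_w\{r(w)+\|z-w\|^2/(2\epsilon)\}$. This is the Moreau envelope of the convex $1$-Lipschitz function $r$, so it is convex and has the stated gradient bounds. Explicitly, $\nabla h(z)=(z-\pi(z))/\max\{r(z),\epsilon\}$. The definition gives $r-\epsilon/2\le h\le r$. Hence $\langle a,z-\pi(z)\rangle\le r(z)\le h(z)+\epsilon/2$. ∎

For a fragment $S$ with encoding $y$, define the *score* of a vector $v$ with blocks $v[1],\dots,v[m]$ by
$$\psi_S(v)=\langle y,v\rangle-\sum_{j=1}^m h(v[j]).$$
The score is concave. Its gradient is $(1/\epsilon)$-Lipschitz, and each block of the gradient has norm at most $2$. If $g$ encodes $G\in\Sigma^m$, then $\psi_S(g)=\mathit{agree}(S,G)$.

**Procedure Sweep**

Input: fragments $S_1,\dots,S_N$ and the parameter $\epsilon$.
Output: sequences $K_1,\dots,K_N\in\Sigma^m$, the *calls*.

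For $t=1$ to $N$ do:

1. Let $U_t=\{0\}\cup\{(4/\epsilon)u_l: l<t\}$ and $v=0$.
2. While some $w\in U_t$ has $\langle\nabla\psi_{S_t}(v),w-v\rangle>\epsilon m$, take the first such $w$ and replace $v$ by $v+(\epsilon^4/256)(w-v)$.
3. Let $v_t=v$ and $u_t=\nabla\psi_{S_t}(v_t)$.
4. For each $j$, let $K_t[j]$ be the first letter of largest weight in $\pi(v_t[j])$.

**End of Procedure**

The vector $v_t$ lies in the convex hull of $U_t$, and $U_t$ depends only on the earlier fragments.

**Lemma 4.** *Sweep takes $O(N^2m/\epsilon^5)$ time.*

**Proof:** Every point in the convex hull of $U_t$ has norm at most $8\sqrt m/\epsilon$, so $\|w-v\|^2\le256m/\epsilon^2$. With $\tau=\epsilon^4/256$, each iteration of step 2 raises the score by at least
$$\tau\epsilon m-\frac{\tau^2}{2\epsilon}\cdot\frac{256m}{\epsilon^2}=\frac{\epsilon^5m}{512}.$$
The initial score is at least $-m$, because $h(0)\le r(0)\le1$. By (2) the score never exceeds $3m/2$. Each fragment therefore needs at most $1280/\epsilon^5$ iterations, and each iteration takes $O(Nm)$ time. ∎

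The next lemma is the main tool. It holds for arbitrary fragments, and its bound does not depend on $N$.

**Lemma 5.** *For every $G\in\Sigma^m$, fewer than $8/\epsilon^2$ indices $t$ satisfy*
$$\psi_{S_t}(v_t)<\mathit{agree}(S_t,G)-2\epsilon m.$$

**Proof:** Let $B$ be the set of these indices, and assume $b=|B|\ge1$. Let $g$ encode $G$, and put $a_t=\langle u_t,g\rangle$. For $t\in B$, concavity gives
$$\langle u_t,g-v_t\rangle\ge\psi_{S_t}(g)-\psi_{S_t}(v_t)>2\epsilon m.$$
Step 2 has stopped, so for every $w\in U_t$,
$$\langle u_t,w\rangle\le\langle u_t,v_t\rangle+\epsilon m<a_t-\epsilon m .$$
The choice $w=0$ gives $a_t>\epsilon m$. The choice $w=(4/\epsilon)u_l$ gives $\langle u_t,u_l\rangle\le\epsilon a_t/4$ for all $l<t$.

Let $A=\sum_{t\in B}a_t$, so that $A>b\epsilon m$. Since $\|g\|^2=m$ and $\|u_t\|^2\le4m$, the Cauchy–Schwarz inequality yields
$$A^2\le m\Big\|\sum_{t\in B}u_t\Big\|^2\le m\Big(4bm+\frac{b\epsilon A}{2}\Big)\le4bm^2+\frac{A^2}{2}.$$
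Hence $b^2\epsilon^2m^2<A^2\le8bm^2$, and $b<8/\epsilon^2$. ∎

## 4. When Nothing Is Known about the Haplotypes

In this section the sources are arbitrary and may all be different.

**Theorem 6.** *Let $M$ follow the independent model with margin $\gamma$. Let $0<\epsilon\le1$, and let $J$ be a fixed set of $N\ge1$ rows. There is a deterministic $O(nNm/\epsilon^5)$ time algorithm that, given $M$, $J$ and $\epsilon$, finds $H_1,\dots,H_n\in\Sigma^m$ such that the following holds with probability at least $1-3n^2e^{-\epsilon^4m/162}$. For every row $i$ and every $d\ge0$, if at least $16/\epsilon^2$ rows $l\in J\setminus\{i\}$ have $\mathit{dist}(X_l,X_i)\le d$, then*
$$\mathit{dist}(H_i,X_i)\le\frac{3d+8\epsilon m}{\gamma^2}.$$

**Proof:** We use the following algorithm.

**Algorithm MHR-One**

Input: $M$, $J$ and $\epsilon$.
Output: $H_1,\dots,H_n$.

1. Run Sweep on the rows in $J$ in increasing order, to obtain their *forward calls*.
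2. Run Sweep on the rows in $J$ in decreasing order, to obtain their *backward calls*.
3. The *candidates* for row $i$ are the forward calls of the rows $l\in J$ with $l<i$ and the backward calls of the rows $l\in J$ with $l>i$.
4. Let $H_i$ be a candidate $K$ that maximizes $\mathit{agree}(M[i],K)$. If there is no candidate, use a fixed sequence.

**End of Algorithm**

The time bound follows from Lemma 4. Let $y_i$ and $x_i$ encode $M[i]$ and $X_i$. Put $\mu_i=\mathrm E\,y_i$ and $\xi_i=y_i-\mu_i$.

**Claim 1.** With probability at least $1-3n^2e^{-\epsilon^4m/162}$, we have $\langle\xi_i,w-x_i\rangle\le\epsilon m$ for every row $i$ and every $w$ that either encodes a candidate for $i$ or belongs to a set $U_t$ used for row $i$ in one of the two sweeps.

Each such $w$ is determined by the rows other than $i$. Condition on those rows. The blocks of $w-x_i$ have norm at most $9/\epsilon$. So $\langle y_i,w-x_i\rangle$ is a sum of $m$ independent terms in $[-9/\epsilon,9/\epsilon]$. By Lemma 1(a), it exceeds its mean by $\epsilon m$ with probability at most $e^{-\epsilon^4m/162}$. There are at most $nN+N(N+1)\le3n^2$ pairs $(i,w)$, which proves the claim.

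From now on assume the event of Claim 1.

**Claim 2.** If a sweep produces the vector $v$ and the call $K$ for row $l$, then
$$\psi_{M[l]}(v)\le \mathit{agree}(M[l],X_l)-\frac\gamma2\mathit{dist}(K,X_l)+\frac32\epsilon m.$$

The vector $v$ is a convex combination of vectors covered by Claim 1, so $\langle\xi_l,v-x_l\rangle\le\epsilon m$. The blocks of $\mu_l$ have norm at most $1$. By (2),
$$\psi_{M[l]}(v)-\langle y_l,x_l\rangle\le\epsilon m+\frac{\epsilon m}2-\sum_j\big\langle\mu_l[j],\,x_l[j]-\pi(v[j])\big\rangle .$$
Let $p_j$ be the weight that $\pi(v[j])$ gives to the letter $X_l[j]$. By the margin condition, the $j$-th term of the sum is at least $\gamma(1-p_j)\ge0$. If $K[j]\ne X_l[j]$, then $p_j\le1/2$. The claim follows.

**Claim 3.** If $i$ and $d$ are as in the theorem, then some candidate $K$ for row $i$ has $\mathit{dist}(K,X_i)\le(3d+7\epsilon m)/\gamma$.

At least $8/\epsilon^2$ of the rows $l$ in the hypothesis lie on the same side of $i$. Apply Lemma 5 with $G=X_i$ to the sweep that supplies the candidates from that side. For one of these rows $l$, with vector $v$ and call $K$, we get
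$$\psi_{M[l]}(v)\ge \mathit{agree}(M[l],X_i)-2\epsilon m\ge \mathit{agree}(M[l],X_l)-d-2\epsilon m,$$
where the second step is (1). Claim 2 gives $\mathit{dist}(K,X_l)\le(2d+7\epsilon m)/\gamma$. The triangle inequality proves Claim 3.

By Claim 1 and the margin condition,
$$\mathit{agree}(M[i],H_i)\le \mathit{agree}(M[i],X_i)-\gamma\,\mathit{dist}(H_i,X_i)+\epsilon m .$$
By the choice of $H_i$ and (1), the left side is at least $\mathit{agree}(M[i],X_i)-\mathit{dist}(K,X_i)$, with $K$ from Claim 3. Therefore $\gamma\,\mathit{dist}(H_i,X_i)\le(3d+7\epsilon m)/\gamma+\epsilon m$, and the theorem follows. ∎

The bound for row $i$ uses the margin condition only for that row and its neighbors. All other rows may be arbitrary fixed sequences, such as contaminants.

The theorem also applies to a population in which each haplotype is read only once.

**Corollary 7.** *In Theorem 6 let $J$ consist of all rows, and suppose $n>t=\lceil16/\epsilon^2\rceil$. Suppose that the sources are among the vertices of a tree on sequences whose edges have total Hamming length $T$. Then, with the same probability,*
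$$\sum_i \mathit{dist}(H_i,X_i)\le(6tT+8\epsilon nm)/\gamma^2 .$$

**Proof:** Take a closed walk that uses each edge twice, and order the rows cyclically by the first visit to their sources. Let $d_i$ be the length of the walk from row $i$ to its $t$-th successor. Then $\sum_id_i=2tT$, and Theorem 6 applies to row $i$ with $d=d_i$. ∎

The algorithm does not need to know the tree. For a binary perfect phylogeny, $T\le m$.

## 5. When the Haplotypes Are Dissimilar

**Theorem 8.** *Let $M$ be a $(\beta,s)$-instance of the independent model with margin $\gamma$, and let $0<\delta\le1/2$. Put*
$$\epsilon=\frac{\beta\gamma^2}{65},\qquad s_0=\Big\lceil\frac{16}{\epsilon^2}\Big\rceil+1,\qquad m_0=\Big\lceil\frac{162}{\epsilon^4}\ln\frac{9n^2}{\delta}\Big\rceil,\qquad\kappa=\frac ns .$$
*Assume $s\ge s_0$ and $m\ge m_0$. There is an algorithm that, given $M,\beta,\gamma,s,\delta$, finds the partition $\Gamma_1,\dots,\Gamma_k$ with probability at least $1-\delta$, in expected time*
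$$O\Big(nm+n\kappa\,\epsilon^{-11}\ln\frac n\delta\,\ln\frac\kappa\delta\Big).$$
*It returns exactly $G_1,\dots,G_k$, in some order, with probability at least $1-\delta-(q-1)km\,e^{-\gamma^2s/2}$. In the model of [5] the last term can be replaced by $km\zeta^s$, where*
$$\zeta=\alpha_2+2\sqrt{\alpha_1(1-\alpha_1-\alpha_2)}.$$

**Proof:** We run MHR-One on a sample and then vote.

**Algorithm MHR-Two**

Input: $M$ and the parameters $\beta,\gamma,s,\delta$.
Output: a partition of the rows, and one haplotype for each part.

1. Choose $m_0$ distinct columns uniformly at random, and let $M'$ be the resulting submatrix.
2. Put each row into $J$ independently with probability $p=\min\{1,\,8(s_0+\ln(3\kappa/\delta))/s\}$.
3. Run MHR-One on $M'$, $J$ and $\epsilon$ to obtain $H_1,\dots,H_n$.
4. For $i=1$ to $n$, put row $i$ into a group whose first member $l$ has $\mathit{dist}(H_i,H_l)\le\beta m_0/4$. Start a new group if there is none.
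5. Return the groups and their votes on all $m$ columns.

**End of Algorithm**

**Claim 4.** With probability at least $1-\delta$, the groups are the classes.

By Lemma 1(b), all pairs of haplotypes differ in at least $\beta m_0/2$ chosen columns, except with probability $n^2e^{-\beta m_0/8}\le\delta/3$. Every class has at least $s_0$ rows in $J$, except with probability $\delta/3$. This is immediate if $p=1$, and otherwise follows from Lemma 1(b) and $k\le\kappa$.

Fix a choice of columns and of $J$ with these two properties. Apply Theorem 6 with $d=0$. Except with probability $\delta/3$, every $H_i$ is within distance $8\epsilon m_0/\gamma^2<\beta m_0/8$ of the restriction of $X_i$. Then $\mathit{dist}(H_i,H_l)$ is less than $\beta m_0/4$ within a class and greater than $\beta m_0/4$ between classes. This proves the claim.

It remains to bound the probability that $\mathit{vote}(\Gamma_a)\ne G_a$ for some true class. Fix a class, a site and a wrong letter. The count of the correct letter minus the count of the wrong letter is a sum of $n_a\ge s$ independent terms in $\{-1,0,1\}$, each with mean at least $\gamma$. By Lemma 1(a), this sum is nonpositive with probability at most $e^{-\gamma^2s/2}$. In the model of [5], each term $w$ satisfies
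$$\mathrm E\,e^{-\tau w}\le\alpha_1e^{\tau}+\alpha_2+(1-\alpha_1-\alpha_2)e^{-\tau}\qquad(\tau\ge0).$$
The infimum of the right side is $\zeta$, so Markov's inequality gives the bound $\zeta^s$. Now sum over classes, sites and wrong letters.

There are at most $2|J|+1$ distinct sequences $H_i$, and hence at most that many groups. So steps 3 and 4 take $O(n(|J|+1)m_0/\epsilon^5)$ time. We have $\mathrm E|J|=O(\kappa\epsilon^{-2}\ln(\kappa/\delta))$, and the other steps take $O(nm)$ time. ∎

For constant $\beta$, $\gamma$ and $\delta$, the expected time is linear in the size of $M$ whenever $\kappa\log(2\kappa)=O(m/\log n)$. In particular it is linear when each haplotype supplies a constant share of the fragments.

## 6. When an Adversary Tunes the Errors

The proof of Theorem 6 needs independent rows, and an adaptive adversary can make them dependent. We now treat the adversarial model. The rates may depend on $n$ and $m$. Put
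$$\gamma=1-2\alpha_1-\alpha_2>0,\qquad\rho=1-\alpha_2,\qquad\theta=\gamma^2/\rho .$$
Then $\theta\le\gamma\le\rho\le1$. Let $s$ and $s'$ be integers with $1\le s\le n_a\le s'\le n$ for all $a$. The choice $s'=n$ is always allowed. Put
$$L=\ln(nm),\qquad R=1+\ln\frac{s'}s,\qquad\Phi=\frac ms+\min\Big\{\frac ns,\sqrt{mL}\Big\}.$$
For matrices, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$ and $|A|_1=\sum_{ij}|A_{ij}|$, while $\|A\|$ is the operator norm.

Call a triple $(Z,V,W)$ *admissible* if $V\in[-1,1]^{n\times m}$, the $n\times n$ matrix $Z$ has nonnegative entries and row sums $1$, and
$$\begin{pmatrix}Z&V\\V^{T}&W\end{pmatrix}\succeq0,\qquad \operatorname{tr}W\le nm .$$
Suppose $V$ is a $\pm1$ matrix whose rows are equal within each part of some partition. Let $Z$ be the orthogonal projection that averages over each part. Then $(Z,V,V^TV)$ is admissible, since the block matrix equals $(Z\ \ V)^T(Z\ \ V)$.

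**Theorem 9.** *There is an absolute constant $C$ with the following property. Consider a $(\beta,s)$-instance of the adversarial model with*
$$\theta s\ge CL\qquad\text{and}\qquad\theta\beta m\ge C(L+R\Phi).\tag{3}$$
*There is a polynomial time algorithm, given $Y,\alpha_1,\alpha_2,s,s'$, such that with probability at least $1-1/(nm)$ over $Y^0$ it returns $X$ for every choice of the adversary.*

Since $R\le2L$, condition (3) holds for any $k$ and any abundances as soon as
$$s\ge\frac{C'L}{\beta\theta}\qquad\text{and}\qquad m\ge\frac{C'L^3}{(\beta\theta)^2},\tag{4}$$
where $C'$ is another absolute constant. When $s'=O(s)$, the factor $L^3$ can be replaced by $L$.

**Proof:** Let $\lambda=10c_0\rho\Phi$, where $c_0$ is the absolute constant of Claim 5 below, and let $\mathbf 1$ be the all-ones vector.

**Algorithm MHR-Three**

Input: $Y$ and the parameters $\alpha_1,\alpha_2,s,s'$.
Output: an $n\times m$ matrix of sources.

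1. Take as variables $V$, $W$, and positive semidefinite $n\times n$ matrices $Z_s,\dots,Z_{s'}$ with nonnegative entries. Require $(Z,V,W)$ to be admissible, where $Z=\sum_tZ_t$.
2. Maximize $\gamma\langle Y,V\rangle-\lambda\Pi$ to within an additive error less than $\gamma^2/4$, where
$$\Pi=\sum_{t=s}^{s'}\Big(t\operatorname{tr}Z_t+\ln\frac nt\cdot\mathbf 1^TZ_t\mathbf 1\Big).$$
3. Return the signs of the entries of $V$.

**End of Algorithm**

This is a semidefinite program with a bounded feasible region, and $\gamma\ge\theta\ge1/n$ by (3). So the algorithm takes polynomial time.

Let $\mathbf 1_a$ be the indicator vector of $\Gamma_a$. The *true solution* has $V=X$, $W=X^TX$ and $Z_t=\sum_{a:\,n_a=t}\mathbf 1_a\mathbf 1_a^T/n_a$. Its penalty is
$$\Pi^*=\sum_an_a\Big(1+\ln\frac n{n_a}\Big),$$
so $\Pi^*/n-1$ is the entropy of the partition.

Let $P=\sum_a\mathbf 1_a\mathbf 1_a^T/n_a$ and $Q=I-P$. Put $E=Y^0-\gamma X$ and $F=QE$. The entries of $E$ are independent, with mean zero, variance at most $\rho$ and absolute value at most $2$. We write $E_i$ for row $i$ and $E^{(a)}$ for the submatrix with rows in $\Gamma_a$, and likewise for $F$.

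**Claim 5.** There is an absolute constant $c_0$ such that, if $\theta s\ge CL$ and $\theta\beta m\ge C(L+\Phi)$ with $C$ large, the following hold with probability at least $1-1/(nm)$.

* (a) Every entry of $PE$ has absolute value at most $\gamma/4$.
* (b) $|\langle E_i,G_a-G_b\rangle|\le\gamma\,\mathit{dist}(G_a,G_b)/8$ for all $i,a,b$.
* (c) $\|E\|^2\le c_0\rho(n+m)$, $\ \|E^{(a)}\|^2\le c_0\rho(n_a+m)$ and $\|E_i\|^2\le c_0\rho m$ for all $a,i$.
* (d) If $n/s>\sqrt{mL}$, then $|\langle E_i,E_l\rangle|\le c_0\rho\sqrt{mL}$ for all $i\ne l$.

Apply Lemma 2 with $\ell=10L$ to each of these quantities. The failure probabilities sum to at most $1/(nm)$.

For (a) the bound is $O(\sqrt{\rho L/s}+L/s)=O(\gamma/\sqrt C)$. For (b), with $a\neq b$ and $d=\mathit{dist}(G_a,G_b)\ge\beta m$, it is $O(\sqrt{\rho dL}+L)=O(\gamma d/\sqrt C)$. Part (c) follows from Lemma 2(b), because $L\le\theta\beta m\le\rho m$. For (d) the bound is $O(\rho\sqrt{mL}+L)$. In that case $\sqrt{mL}\le\Phi\le\rho m$, so $L\le\rho\sqrt{mL}$. This proves the claim.

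The event of Claim 5 depends only on $Y^0$, and we assume it from now on. For an admissible triple, let $\omega$ be the sum of $Z_{il}$ over the ordered pairs $(i,l)$ in different classes.

**Claim 6.** For every choice of $Y$ and every admissible triple,
$$\gamma\langle Y,X-V\rangle\ \ge\ \frac{\gamma^2}4\big(|X-V|_1+\beta m\,\omega\big)-\langle FF^T,Z\rangle .$$

Let $S=\frac\gamma2X+F$. Then $Y-S=(Y-Y^0)+\frac\gamma2X+PE$. By the rule for the adversary and (a), we have $(Y-S)_{ij}X_{ij}\ge\gamma/4$. Also $X_{ij}-V_{ij}=X_{ij}|X_{ij}-V_{ij}|$. Hence
$$\langle Y-S,X-V\rangle\ge\frac\gamma4|X-V|_1.\tag{5}$$
This is the only place where the adversary enters.

Multiply the block matrix by $(S^T\ \ {-\frac\gamma2}I)$ on the left and by the transpose of this matrix on the right. The result has nonnegative trace, so
$$\gamma\langle S,V\rangle\le\langle SS^T,Z\rangle+\frac{\gamma^2}4nm.\tag{6}$$

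Let $D=\sum_{i,l}Z_{il}\,\mathit{dist}(X_i,X_l)\ge\beta m\omega$. The rows of $Z$ sum to $1$, so $\langle XX^T,Z\rangle=nm-2D$. Since $QX=0$, we have $\langle F,X\rangle=0$. Therefore
$$\langle FX^T,Z\rangle=\sum_{i,l}Z_{il}\langle F_i,X_l-X_i\rangle\le\frac\gamma4D .$$
The inequality follows from (b), because $F_i$ is $E_i$ minus an average of rows of $E$. Expanding $SS^T$ now gives
$$\langle SS^T,Z\rangle\le\frac{\gamma^2}4(nm-D)+\langle FF^T,Z\rangle .$$
As $\gamma\langle S,X\rangle=\gamma^2nm/2$, inequality (6) yields $\gamma\langle S,X-V\rangle\ge\gamma^2D/4-\langle FF^T,Z\rangle$. Adding $\gamma$ times (5) proves the claim.

For a feasible solution of the program, define
$$z_{ta}=\mathbf 1_a^TZ_t\mathbf 1_a,\qquad\omega_{ta}=\mathbf 1_a^TZ_t(\mathbf 1-\mathbf 1_a),\qquad b_{ta}=\sum_{i\in\Gamma_a}(Z_t)_{ii}-\frac{z_{ta}}{n_a}.$$
All three are nonnegative. Indeed, $b_{ta}$ is the trace of the $a$-th diagonal block of $QZ_tQ\succeq0$. Let $\phi(x)=x-1-\ln x\ge0$, and put
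$$B=\sum_{t,a}\big(t\,b_{ta}+\phi(t/n_a)\,z_{ta}\big).$$

**Claim 7.** $\Pi-\Pi^*\ge B-R\omega$.

We have $n_a=\sum_t(z_{ta}+\omega_{ta})$. Substituting this for the leading factor $n_a$ in $\Pi^*$ gives
$$\Pi-\Pi^*=\sum_{t,a}\Big[t\,b_{ta}+\frac t{n_a}z_{ta}-\Big(1+\ln\frac t{n_a}\Big)(z_{ta}+\omega_{ta})\Big]=B-\sum_{t,a}\Big(1+\ln\frac t{n_a}\Big)\omega_{ta}.$$
The claim follows from $t/n_a\le s'/s$ and $\sum_{t,a}\omega_{ta}=\omega$.

**Claim 8.** $\langle FF^T,Z\rangle\le\lambda(B+\omega)$.

*Case 1:* $n/s\le\sqrt{mL}$. Here $n+m=s\Phi$. By (c),
$$\langle FF^T,Z\rangle=\langle EE^T,QZQ\rangle\le c_0\rho\,s\Phi\sum_{t,a}b_{ta}\le\lambda B.\tag{7}$$

*Case 2:* $n/s>\sqrt{mL}$. Here $\Phi=m/s+\sqrt{mL}$. If $i$ and $l$ are in different classes, then $\langle F_i,F_l\rangle$ is a signed sum of four averages of inner products of distinct rows of $E$. By (d), such pairs contribute at most $4c_0\rho\Phi\omega\le\lambda\omega$ in total.

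Now fix $t$ and $a$. Let $T$ be the $a$-th diagonal block of $Z_t$, and put $\sigma=\langle F^{(a)}F^{(a)T},T\rangle$. It suffices to show that $\sigma\le\lambda(tb_{ta}+\phi(t/n_a)z_{ta})$. As in (7), part (c) gives
$$\sigma\le c_0\rho(n_a+m)\,b_{ta}.\tag{8}$$
If $t\ge n_a/4$, then $n_a+m\le(4+m/s)t\le4\Phi t$, and (8) is enough.

Suppose $t<n_a/4$, so that $\phi(t/n_a)\ge\phi(1/4)>1/2$. By (c) and (d), each row average of $E^{(a)}E^{(a)T}$ has absolute value at most $c_0\rho\Phi$, and so does the average of all its entries. An entry of $F^{(a)}F^{(a)T}$ is the corresponding entry of $E^{(a)}E^{(a)T}$, minus two row averages, plus the overall average. It is therefore at most $4c_0\rho\Phi$ off the diagonal, and at most $c_0\rho m+4c_0\rho\Phi$ on the diagonal. The entries of $T$ are nonnegative, so
$$\sigma\le c_0\rho m\Big(b_{ta}+\frac{z_{ta}}{n_a}\Big)+4c_0\rho\Phi z_{ta}\le c_0\rho\Phi\,(tb_{ta}+5z_{ta})\le\lambda\big(tb_{ta}+\phi(t/n_a)z_{ta}\big).$$
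This proves Claim 8.

Claims 7 and 8 give $\langle FF^T,Z\rangle\le\lambda(\Pi-\Pi^*)+2\lambda R\omega$. If $C\ge80c_0$, then (3) gives $2\lambda R\le\gamma^2\beta m/4$. By Claim 6, every feasible solution satisfies
$$\big(\gamma\langle Y,X\rangle-\lambda\Pi^*\big)-\big(\gamma\langle Y,V\rangle-\lambda\Pi\big)\ge\frac{\gamma^2}4|X-V|_1 .$$
So the true solution is optimal. The solution found in step 2 has $|X-V|_1<1$, and its signs are $X$. ∎

The *minimum error correction* problem asks for $k$ haplotypes and an assignment of the fragments to them with the fewest mismatches, where holes do not count. Equivalently, it maximizes $\langle Y,V\rangle$ over the $\pm1$ matrices $V$ with at most $k$ distinct rows.

**Theorem 10.** *Consider a $(\beta,s)$-instance of the adversarial model with $k$ haplotypes. Assume $\theta s\ge CL$ and $\theta\beta m\ge C(L+\Phi+s'/s)$, where $C$ is a large absolute constant. With probability at least $1-1/(nm)$, the following holds for every choice of the adversary. Every maximizer of $\langle Y,V\rangle$ over the admissible triples with $\operatorname{tr}Z=k$ has $V=X$. In particular, this semidefinite program finds the unique optimum of minimum error correction.*

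**Proof:** Claims 5 and 6 apply. Define $z_a,\omega_a,b_a$ as before, with $Z$ in place of $Z_t$. Since $z_a+\omega_a=n_a$,
$$\sum_ab_a=k-\sum_a\frac{z_a}{n_a}=\sum_a\frac{\omega_a}{n_a}\le\frac\omega s .$$
In Case 1 use the first inequality of (7). In Case 2 use (8) together with the bound for pairs in different classes. Either way,
$$\langle FF^T,Z\rangle\le c_0\rho\,(5\Phi+s'/s)\,\omega\le\gamma^2\beta m\omega/4 .$$
Claim 6 then gives $\langle Y,X-V\rangle\ge\gamma|X-V|_1/4$. Finally, a $\pm1$ matrix with at most $k$ distinct rows is constant on the parts of some partition into exactly $k$ nonempty parts. It therefore belongs to an admissible triple with $\operatorname{tr}Z=k$. ∎

## 7. Lower Bounds

We first show that, in the model of [5], Theorem 8 has the best range of error rates and the best order of length. For $\beta<1/4$ it also has the best constant in the coverage.

**Theorem 11.** *Consider the model of [5] with constant rates.*

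*(a) If $2\alpha_1+\alpha_2\ge1$, then $M$ can be independent of the haplotypes.*

*In (b) and (c), assume $\alpha_1>0$ and $2\alpha_1+\alpha_2<1$, and fix $0<\eta<1$.*

*(b) Let $m\le(1-\eta)\ln n/\ln(1/\alpha_1)$. Even for two known haplotypes, the worst-case probability that an algorithm finds the partition tends to $0$ as $n\to\infty$.*

*(c) Fix $\beta<1/4$. Let $m\ge C_\beta\ln(2k)$ for a suitable constant $C_\beta$, and let $s=\lfloor(1-\eta)\ln(km)/\ln(1/\zeta)\rfloor$. Even if the partition is given, the worst-case probability that an algorithm finds the haplotypes of a $(\beta,s)$-instance tends to $0$ as $km\to\infty$.*

**Proof:** (a) Make each entry a hole with probability $\alpha_2$ and a uniformly random letter otherwise. The error probability is $(1-\alpha_2)/2\le\alpha_1$.

In (b) and (c), let all error and hole probabilities equal $\alpha_1$ and $\alpha_2$.

(b) Assign the rows to the two haplotypes independently and uniformly, and reveal the assignment of the first row. A fixed sequence without holes has probability at least $\alpha_1^m$ under either haplotype. So the best guess for any other row is wrong with probability at least $\alpha_1^m/2$. The success probability is at most $(1-\alpha_1^m/2)^{n-1}$, which tends to $0$.

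(c) Give each haplotype $s$ fragments. On the first $\lceil m/2\rceil$ sites, fix $k$ sequences at pairwise distance at least $\beta m$. They exist by the Gilbert–Varshamov bound. Choose the other $k\lfloor m/2\rfloor$ letters independently and uniformly. The best estimate of each is a majority vote, which by Cramér's theorem is wrong with probability $\zeta^{s+o(s)}=(km)^{-1+\eta+o(1)}$. These errors are independent, so the probability that none occurs tends to $0$. ∎

We next consider the factor $(\beta\theta)^{-2}$ in (4). The failure of all polynomials of polylogarithmic degree is a standard form of evidence that a testing problem has no efficient algorithm [18], though it is not a proof of this. Related barriers for Gaussian mixtures are proved in [8]. We keep the notation of Section 6.

**Theorem 12.** *Assume $0<\gamma\le\rho/3$, $\beta\le1/4$, $4s^2\le n$ and $d\le1/(5\theta)$. There are two distributions $\nu_0,\nu_1$ of instances of the model of [5] with the following properties. Under $\nu_0$ there is one haplotype. Under $\nu_1$ there are two haplotypes forming a $(\beta,s)$-instance, except with probability $2e^{-s/4}+e^{-\beta m/4}$. Every polynomial $f$ of degree at most $d$ in the entries of the matrix satisfies*
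$$(\mathrm E_{\nu_1}f-\mathrm E_{\nu_0}f)^2\le2\big(e^{324\beta^2\theta^2d^2m}-1\big)\operatorname{Var}_{\nu_0}f .$$

**Proof:** Every entry will be a hole with probability $\alpha_2$, so its law is determined by its mean. Under $\nu_0$ the haplotype is $\mathbf 1$, and all entries have mean $\gamma$.

Under $\nu_1$, draw $G\in\{\pm1\}^m$ with independent letters and $\Pr(G[j]=-1)=2\beta$. Each row is independently *rare* with probability $2s/n$. The other rows are as under $\nu_0$. A rare row has source $G$, and its $j$-th entry has mean $\gamma+w_j$, where
$$w_j=-2\gamma\ \text{ if } G[j]=-1,\qquad w_j=\frac{4\beta\gamma}{1-2\beta}\ \text{ if } G[j]=1 .$$
These means have the sign of $G[j]$, and their absolute values lie between $\gamma$ and $3\gamma\le\rho$. So they are allowed in the model. Lemma 1(b) gives the statement about class sizes and dissimilarity.

We have $\mathrm Ew_j=0$, $|w_j|\le2\gamma$ and $\mathrm E|w_j|=8\beta\gamma$. Hence $|\mathrm Ew_j^a|\le4\beta(2\gamma)^a$ for $a\ge2$.

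Let $\chi(1)=1/(\rho+\gamma)$, $\chi(0)=0$ and $\chi(-1)=-1/(\rho-\gamma)$. Under $\nu_0$ the variable $\chi(Y_{ij})$ has mean zero and variance $\sigma^2=\rho/(\rho^2-\gamma^2)\le9/(8\rho)$. An entry of a rare row has likelihood ratio $1+w_j\chi(Y_{ij})$. Therefore
$$\frac{\nu_1(Y)}{\nu_0(Y)}=\sum_{A\subseteq[n]\times[m]}c_A\prod_{(i,j)\in A}\chi(Y_{ij}),\qquad c_A=\Big(\frac{2s}n\Big)^{r(A)}\prod_j\mathrm E\,w_j^{a_j},$$
where $A$ meets $r(A)$ rows and has $a_j$ elements in column $j$.

The products of the $\chi(Y_{ij})$ are orthogonal under $\nu_0$, and those with $|A|>d$ are orthogonal to $f$. By the Cauchy–Schwarz inequality,
$$(\mathrm E_{\nu_1}f-\mathrm E_{\nu_0}f)^2\le\operatorname{Var}_{\nu_0}f\cdot\sum_{1\le|A|\le d}c_A^2\sigma^{2|A|}.$$
Fix the set of $r\le d$ rows met by $A$. A column with $a_j=1$ makes $c_A$ zero. Since $4\gamma^2\sigma^2\le4.5\,\theta$ and $4.5\,\theta d\le1$, the nonempty choices in one column have total weight at most
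$$16\beta^2\sum_{a\ge2}\binom ra(4.5\,\theta)^a\le16\beta^2(4.5\,\theta d)^2=324\beta^2\theta^2d^2=:x.$$
The sum over $A$ is thus at most
$$\big((1+x)^m-1\big)\sum_{r\ge1}\binom nr\Big(\frac{2s}n\Big)^{2r}\le(e^{xm}-1)(e^{4s^2/n}-1)\le2(e^{xm}-1).\qquad∎$$

Under (4), Algorithm MHR-Three with $s'=n$ decides whether there are one or two haplotypes. In the range of Theorem 12, no polynomial of degree $d$ separates these cases when $m=o((\beta\theta d)^{-2})$. For polylogarithmic $d$, the two lengths agree up to logarithmic factors.

All our results concern aligned fragments in which, as in [5], every site of every fragment has some chance of being read. They do not cover insertions, deletions or arbitrary patterns of holes. The constants in Theorem 8 are far too large for practical use, and we report no experiments. We do not know whether the running time of Theorem 8 can be achieved in the adversarial model.

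## References

[1] P. Awasthi and A. Vijayaraghavan. Clustering semi-random mixtures of Gaussians. In *ICML*, 2018. arXiv:1711.08841.

[2] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: Algorithms and hardness. In *COLT*, 2023.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44:2479–2506, 2016.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] Z. Chen, B. Fu, R. Schweller, B. Yang, Z. Zhao, and B. Zhu. Linear time probabilistic algorithms for the singular haplotype reconstruction problem from SNP fragments. In *Asia-Pacific Bioinformatics Conference*, 2008.

[6] H. Cheng, X. Zhang, and D. Schuurmans. Convex relaxations of Bregman divergence clustering. In *UAI*, 2013. arXiv:1309.6823.

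[7] R. Cilibrasi, L. van Iersel, S. Kelk, and J. Tromp. On the complexity of several haplotyping problems. In *WABI*, pages 128–139, 2005.

[8] B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

[9] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 63:639–671, 2001.

[10] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[11] S. Garg and T. Mömke. A QPTAS for gapless MEC. In *ESA*, 2018. arXiv:1804.10930.

[12] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 1:317–374, 2018.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

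[14] S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. In *STOC*, 2018.

[15] A. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

[16] G. M. Kamath, E. Şaşoğlu, and D. Tse. Optimal haplotype assembly from high-throughput mate-pair reads. arXiv:1502.01975, 2015.

[17] P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In *STOC*, 2018.

[18] D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[19] M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *Journal of the ACM*, 49:157–171, 2002.

[20] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

[21] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366, 2006.

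[22] R. Ostrovsky and Y. Rabani. Polynomial-time approximation schemes for geometric min-sum median clustering. *Journal of the ACM*, 49:139–156, 2002.

[23] J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18:186–205, 2007.

[24] A. Perry and A. S. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605, 2015.

[25] H. Si, H. Vikalo, and S. Vishwanath. Haplotype assembly: An information theoretic view. arXiv:1404.0097, 2014.
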